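# Existence and Nonexistence of Optimal Portfolios for Nonconcave Utilities in Piecewise Deterministic Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the finite-horizon terminal wealth problem in a market with a bond and one stock, driven by a compound Poisson process with finitely many jump sizes. Short sales and borrowing are excluded. An optimal nonrelaxed policy is known to exist for concave utilities, and we determine exactly when concavity can be dropped. Every continuous, strictly increasing utility of at most power growth admits an optimal strategy if and only if the drift equals the interest rate, or the discounted stock price is monotone, or there is a single jump size and the risk premium is nonnegative. In every other such market, for each horizon and initial wealth, we construct a bounded Lipschitz utility whose value is not attained, even with history dependence and independent randomization. For this utility, restricting the expected total variation of the stock fraction to $M$ causes a loss of exact order $1/M$.

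**Keywords:** Piecewise Deterministic Markov Processes, Relaxed Controls, Nonconcave Utility, Portfolio Problems.

**AMS subject classification:** Primary 90C40, Secondary 49J45, 91G10

## 1 Introduction

A control problem for a Piecewise Deterministic Markov Process (PDMP) can be written as a discrete-time Markov Decision Process whose actions are control functions. Bäuerle and Rieder [3] use this reduction to obtain optimal relaxed policies on a finite horizon. They remove the relaxation when the flow is uncontrolled or a concavity condition holds. The second alternative yields an optimal portfolio for concave utilities in a compound Poisson market ([3], Theorem 4; see also [2]).

We ask how far this last result extends beyond concave utilities. For general control problems, nonexistence is easily produced by a running reward of Bolza's type (see e.g. [13]). The portfolio problem leaves no such freedom. It has no running reward, its action set is convex, the wealth equation is linear in the action, and only an increasing terminal function can be chosen.

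For one stock with finitely many jump sizes, Theorem 1 gives a complete answer. Besides markets with uncontrolled flow and markets with monotone discounted price, exactly one further class never needs concavity: a single jump size together with a nonnegative risk premium. In all remaining markets some bounded Lipschitz utility has no optimal strategy. If such a market has a positive risk premium, the marginal utility can be chosen within an arbitrarily small relative error of that of a strictly concave utility.

The discrete-time reduction goes back to [20]. Nonrelaxed optimal controls for PDMPs are obtained under convexity conditions in [11], and by a time transformation in [19] and [12]. For nonconcave utilities, existence is known under suitable assumptions in discrete time [6], in unconstrained complete markets [18], and in a weak formulation of certain diffusion markets with nonnegative risk premium [17]. It is also known with superlinear frictions and randomization [9], and when trading is confined to the arrival times of a Cox process [14]. Remark 2.6 of [9] points out that its method does not reach frictionless markets.

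The closest negative results concern other phenomena. The concavified problem may have a strictly larger value than the original one [4, 10], and for concave utilities a maximizing sequence of positions may escape to infinity [8]. The set of laws of terminal wealth need not be weakly closed in one period [16], but in discrete time independent randomization restores closedness [5]. In our markets it does not. We are not aware of an earlier example of nonattainment in a frictionless Lévy market with compact convex constraints and a bounded continuous utility.

We borrow two variational techniques: the comparison of paths by Green's theorem [15], and local tent-shaped modifications of a relaxed optimizer (see [7]).

Section 2 contains the model and the main theorem, and Section 3 the variational problem between two jumps. Section 4 proves existence. Section 5 gives a criterion for nonexistence, which is applied to all remaining markets in Section 6.

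## 2 The Terminal Wealth Problem

The bond has interest rate $\rho$, and the stock satisfies $dS_t=S_{t-}(\mu\,dt+dC_t)$. The compound Poisson process $C$ has distinct jump sizes $y_1,\dots,y_n\in(-1,\infty)\setminus\{0\}$, occurring at rates $\lambda_1,\dots,\lambda_n>0$. Let $N_t$ count its jumps, and put
$$\lambda:=\sum_j\lambda_j,\qquad m:=\mu-\rho,\qquad \theta:=m+\sum_j\lambda_jy_j .$$
Thus $\theta$ is the risk premium. After discounting and rescaling the argument of the utility, we may assume $\rho=0$.

A *strategy* $\pi$ is a $[0,1]$-valued process, predictable for the filtration generated by $C$ and an independent random variable known at the start. It specifies the fraction of wealth held in the stock, so
$$dX_t=X_{t-}\pi_t\,(m\,dt+dC_t).$$
This class contains the Markovian policies of [3]. We write $\operatorname{Var}\pi$ for the essential total variation of $t\mapsto\pi_t$ up to the horizon $T$.

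A *utility* is a continuous, strictly increasing $U:(0,\infty)\to\mathbb R$ with $|U(x)|\le\text{const}\cdot(x^q+x^{-q})$ for some $q$. We set
$$V_\pi(t,x):=\mathbb E^\pi_{t,x}U(X_T),\qquad V(t,x):=\sup_\pi V_\pi(t,x).$$

**Condition (E):** One of the following holds.

1. $m=0$.
2. $my_j>0$ for all $j$.
3. $n=1$ and $\theta\ge0$.

**Theorem 1.**

*a) If (E) holds, then for every utility and every horizon there is a nonrelaxed Markovian policy which is optimal from all states.*

*b) Suppose (E) fails, and let $T,x_0>0$. There is a bounded Lipschitz utility $U$, continuously differentiable except at three points, such that for all $x$ near $x_0$ no strategy attains $V(0,x)$. For these $x$ and suitable $\kappa,\kappa'>0$,*
$$\frac{\kappa}{M}\le V(0,x)-\sup_{\mathbb E\operatorname{Var}\pi\le M}V_\pi(0,x)\le\frac{\kappa'}{M},\qquad M\ge1. \tag{1}$$

*c) If (E) fails and $\theta>0$, then for each $\varepsilon_0>0$ the utility in b) can be chosen with $|U'/U_0'-1|\le\varepsilon_0$ outside the three points, for some strictly concave $C^1$ utility $U_0$.*

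*Remark 1.* The laws of $X_T$ form a tight family on $(0,\infty)$. By b), this family is not weakly closed when (E) fails.

*Remark 2.* Our counterexamples use the atoms of the jump distribution and the corners of $U$. We do not decide the corresponding questions for atomless jump laws or smooth utilities.

## 3 The Variational Problem between Jumps

Let $m\ne0$. In the coordinate $z=m^{-1}\log x$, action $u$ moves the state at speed $u$, and a jump of type $j$ adds
$$g_j(u):=m^{-1}\log(1+uy_j).$$
We call $z+g_j(u)$ a *landing point*. Put $F(z):=U(e^{mz})$ and
$$W(t,z):=e^{\lambda(T-t)}V(t,e^{mz}),\qquad L(t,z,u):=\sum_j\lambda_jW\big(t,z+g_j(u)\big).$$
Let $\hat L$ be the concave envelope of $L$ in $u\in[0,1]$. A *path* from $(t,z)$ is a Lipschitz function $\xi$ on $[t,T]$ with $\xi_t=z$ and $0\le\dot\xi\le1$. Define
$$J(\xi):=F(\xi_T)+\int_t^TL(s,\xi_s,\dot\xi_s)\,ds,$$
and define $\hat J$ in the same way with $\hat L$.

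The function $x^q+x^{-q}$ is a continuous bounding function, and the continuity and compactness assumptions of [3] hold. We use the following facts from Section 3 of that paper (Remark 2, Lemma 1 and Theorem 2):

- The relaxed controls form a compact metric space in which the ordinary controls are dense.
- The relaxed value function is continuous, is dominated by a multiple of the bounding function, and solves the Bellman equation.
- The expression maximized in that equation is jointly continuous in the state and the relaxed control.

A relaxed control determines its path through its mean, and the best reward for a given mean is $\hat L$. If $W$ is formed from the relaxed value, we therefore have
$$W(t,z)=\sup_\xi J(\xi)=\max_\xi\hat J(\xi). \tag{2}$$
Moreover, $\hat J$ is upper semicontinuous under uniform convergence of paths, also when the initial state varies. We call a maximizer of $\hat J$ an *optimal path*.

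Let $T_0=t$ and let $T_1,T_2,\dots$ be the jump times, with states $Z_i$ at these times. By predictability, a strategy prescribes at time $T_i$ a path $\xi^i$ which is followed until the next jump. Conditioning successively at the $T_i$ gives
$$V(t,x)-V_\pi(t,x)=\mathbb E\sum_{i:\,T_i\le T}e^{-\lambda(T-T_i)}\big(W(T_i,Z_i)-J(\xi^i)\big). \tag{3}$$
The remainder of the telescoping sum vanishes because $N_T$ has all exponential moments. Identity (3) holds first for the relaxed value. Measurable $\varepsilon$-maximizers in (2) then show that this value equals $V$.

We need some terminology.

- $F$ is *regular* if it is locally Lipschitz and $|F|+|F'|\le\text{const}\cdot e^{q|z|}$ for some $q$.
- $v$ is a *sharp maximizer* of a function $f$ on an interval if $f(u)\le f(v)-\sigma|u-v|$ for all $u$ and some $\sigma>0$.
- $\partial W(t,z)$ is the set of limits of difference quotients of $W(t',\cdot)$ between $z'$ and $z''$, as $t'\to t$ and $z',z''\to z$.
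- The state $(t,z)$ is *locked at $v$* if $v$ is a sharp maximizer of $u\mapsto up+L(t,z,u)$ for every $p\in\partial W(t,z)$.

**Lemma 1.** *Let $F$ be regular.*

*a) $W$ is locally Lipschitz, with constant $O(e^{q|z|})$. If $F$ is piecewise $C^1$ and $(t,z)\to(T,\zeta)$, the elements of $\partial W(t,z)$ approach the interval with endpoints $F'(\zeta\pm)$.*

*b) Let $0<t<T$. If $\varphi$ touches $W$ from above at $(t,z)$ and is differentiable there, then $\varphi_t+\max_u[u\varphi_z+L(t,z,u)]=0$ at that point.*

*c) Along an optimal path, for almost every $s$, if $(s,\xi_s)$ is locked at $v$, then $\dot\xi_s=v$ and $\hat L=L$ at $(s,\xi_s,v)$.*

*Proof.* a) For a fixed strategy, the total increment of the state does not depend on $z$ and is bounded by $T+\text{const}\cdot N_T$. This gives the Lipschitz bound in $z$. The bound in $t$ follows from the principle of optimality for (2). Translating a path by $\delta$ changes $J$ by $F(\xi_T+\delta)-F(\xi_T)+O((T-t)|\delta|)$, which proves the second claim.

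b) The principle of optimality gives, for every $v$,
$$W(t-\varepsilon,z-v\varepsilon)\ge W(t,z)+\varepsilon L(t,z,v)+o(\varepsilon). \tag{4}$$
This proves "$\le$". Let $u_\varepsilon$ be the mean speed on $[t,t+\varepsilon]$ of an optimal path from $(t,z)$. Jensen's inequality gives
$$W(t,z)\le W(t+\varepsilon,z+u_\varepsilon\varepsilon)+\varepsilon\hat L(t,z,u_\varepsilon)+o(\varepsilon).$$
Since $up+L$ and $up+\hat L$ have the same maximum, "$\ge$" follows. (This is the familiar two-sided property of convex Hamiltonians, cf. [1].)

c) Suppose $u=\dot\xi_s\ne v$ and $s$ is a Lebesgue point of the integrand of $\hat J$. Then
$$W(s-\varepsilon,\xi_{s-\varepsilon})=W(s,\xi_s)+\varepsilon\hat L(s,\xi_s,u)+o(\varepsilon).$$
Comparing with (4), we find $p\in\partial W(s,\xi_s)$ with $up+\hat L(u)\ge vp+L(v)$. This is impossible, because the bound $L(v)+(v-u)p-\sigma|u-v|$ for $L(u)$ is concave in $u$ and hence also bounds $\hat L(u)$. The same bound gives $\hat L(v)=L(v)$. □

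Suppose now that $L<\hat L$ on $Q\times K$, where $Q$ is a compact rectangle of states and $K\subset(0,1)$ is a nondegenerate compact interval. Then
$$\hat L(t,z,u)=A(t,z)+B(t,z)u\quad\text{on }Q\times K.$$
The line $A+Bu$ dominates $\hat L$ on $[0,1]$. It has *contact points* with $L$ on both sides of $K$.

If $F$ is regular, $A$ and $B$ are Lipschitz, being linear combinations of the values of $\hat L$ at the endpoints of $K$. Put $\omega:=A_z-B_t$. For any numbers $u_1,u_2$,
$$(u_2-u_1)\,\omega=(\partial_t+u_2\partial_z)(A+Bu_1)-(\partial_t+u_1\partial_z)(A+Bu_2). \tag{5}$$
Write $\mathcal I(\xi)$ for the integral of $A\,dt+B\,dz$ along $\xi$ over $[s_1,s_2]$. For two paths in $Q$ which agree at $s_1$, Green's theorem gives
$$\mathcal I(\tilde\xi)-\mathcal I(\xi)=\int_{s_1}^{s_2}\!\int_{\xi_s}^{\tilde\xi_s}\omega(s,z)\,dz\,ds+\int_{\xi_{s_2}}^{\tilde\xi_{s_2}}B(s_2,z)\,dz. \tag{6}$$

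**Lemma 2.** *The upper bound in (1) holds for every regular $F$, locally uniformly in $x$.*

*Proof.* Divide the time interval of an optimal path $\xi$ from $(t,z)$ into $\nu$ equal parts. On a part with left endpoint $s$ and mean speed $\bar u$, use at most two speeds, in proportions which realize both $\bar u$ and $\hat L(s,\xi_s,\bar u)$. The new path agrees with $\xi$ at the grid points. By Lemma 1a) and Jensen's inequality, it has $W-J=O(e^{q|z|}/\nu)$.

Paths with at most $2\nu$ linear pieces have a compact parameter set on which $J$ is continuous, so a best one can be selected measurably. The resulting policy has $\operatorname{Var}\pi\le2\nu(N_T+1)$, and its loss is $O(1/\nu)$ by (3). Take $\nu$ proportional to $M$, and use $\pi\equiv0$ if $M$ is too small for this. □

## 4 Existence of Optimal Nonrelaxed Policies

The next lemma says that, with one jump size and a nonnegative risk premium, the larger of two competing positive investments may be made first. We omit the index $j$.

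**Lemma 3.** *Let $n=1$, $my<0$ and $\theta\ge0$, and let $F$ be regular. Suppose $L<\hat L$ on $Q\times K$ and $0$ is not a contact point at any state of $Q$. Then $\omega\ge0$ almost everywhere on $Q$.*

*Proof.* Fix an interior point $(t,z)$ where $A$ and $B$ are differentiable, and contact points $0<u_1<u_2\le1$. Let $z_i:=z+g(u_i)$. The function
$$(t',z')\mapsto\lambda^{-1}(A+Bu_i)\big(t',z'-g(u_i)\big)$$
touches $W$ from above at $(t,z_i)$. Denote its spatial derivative there by $p_i$. Lemma 1b) and (5) give
$$\frac{(u_2-u_1)\omega}{\lambda}=\max_v\big[(v-u_1)p_2+L(t,z_2,v)\big]-\max_v\big[(v-u_2)p_1+L(t,z_1,v)\big]. \tag{7}$$

Put $x:=e^{mz}$, $x_i:=x(1+u_iy)$ and $\phi(w):=W(t,m^{-1}\log w)$. The number $\chi:=B/(\lambda xy)$ is the slope of the chord of the increasing function $\phi$ between $x_1$ and $x_2$. Hence $\chi\ge0$.

The function $u\mapsto(A+Bu)(t,z_i-g(u))$ has a local minimum at $u_i$, with derivative $B-\lambda p_ig'(u_i)$. Since $g'(u_i)=xy/(mx_i)<0$, we obtain
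$$p_1=mx_1\chi,\qquad p_2\le mx_2\chi,\quad\text{with equality if }u_2<1. \tag{8}$$

Let $I_i:=\{x_i(1+vy):0\le v\le1\}$, $\bar x:=x(1+u_1y)(1+u_2y)$ and
$$\Psi(w):=\lambda\phi(w)+m\chi(w-\bar x)/y.$$
The second maximum in (7) equals $\max_{I_1}\Psi$. We have
$$\Psi(x(1+uy))=\big[L(t,z,u)-Bu\big]+\theta\chi xu+\text{const}.$$
The bracket is maximal at $u_2$, and $\theta\chi\ge0$. Thus $\Psi\le\Psi(x_2)$ between $x_1$ and $x_2$, so $\max_{I_1}\Psi$ is attained at a point $w=x_2(1+vy)\in I_1\cap I_2$.

If $u_2=1$, then $w\in I_1$ forces $v\le u_1$. In either case (8) gives $(v-u_1)p_2\ge(v-u_1)mx_2\chi$. The first maximum in (7) is therefore at least $\Psi(w)$. □

**Theorem 2.** *Under (E), every utility admits an optimal nonrelaxed Markovian policy.*

*Proof.* If $m=0$, the flow is uncontrolled, and Theorem 3 of [3] provides such a policy. If all $my_j>0$, terminal wealth is maximized pathwise by $\pi\equiv1$ for $m>0$ and by $\pi\equiv0$ for $m<0$. There remains the case $n=1$, $my<0$, $\theta\ge0$.

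Among the optimal paths from $(t,z)$, choose one which maximizes $\int_t^T\xi_s\,ds$. Two applications of the measurable maximum theorem on the space of relaxed controls make this choice measurable in $(t,z)$. By (3), it suffices to show that $L=\hat L$ almost everywhere along this path. Let $E$ be the set of $s\in(t,T)$ where $\dot\xi_s$ exists and $L<\hat L$ at $(s,\xi_s,\dot\xi_s)$. Let $E_0\subset E$ consist of the times where $0$ is a contact point of the supporting line.

a) *$E_0$ is a null set.* We remove the idle time. On $E_0$, let $u_s$ be the largest contact point and $w_s:=\dot\xi_s/u_s\in(0,1)$. Elsewhere put $u_s:=\dot\xi_s$ and $w_s:=1$. Set $\tau(s):=t+\int_t^sw$. Define a path by $\tilde\xi_{\tau(s)}:=\xi_s$, and keep it constant after $\tau(T)$.

The investor can always stop investing, so $V$ is nonincreasing in time. The same holds for $\Lambda(s,z,u):=e^{-\lambda(T-s)}\hat L(s,z,u)$. Define
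$$v(s):=e^{-\lambda(T-s)}W(s,\xi_s),\qquad \tilde v(s):=e^{-\lambda(T-\tau(s))}\hat J\big(\tilde\xi|_{[\tau(s),T]}\big).$$
Because $\Lambda(s,\xi_s,0)=\lambda v(s)$, we have almost everywhere
$$v'=w_s\big(\lambda v-\Lambda(s,\xi_s,u_s)\big),\qquad \tilde v'=w_s\big(\lambda\tilde v-\Lambda(\tau(s),\xi_s,u_s)\big).$$
Hence $(\tilde v-v)'\le\lambda w_s(\tilde v-v)$. Also $\tilde v(T)\ge v(T)$, since $V\ge U$. It follows that $\tilde v(t)\ge v(t)$, so $\tilde\xi$ is optimal. But $\tilde\xi\ge\xi$, with strict inequality somewhere if $E_0$ has positive measure. This would contradict the choice of $\xi$.

b) *$E\setminus E_0$ is empty.* Suppose it contains $s_0$, and let $\bar u:=\dot\xi_{s_0}$. Choose a rectangle $Q$ around $(s_0,\xi_{s_0})$ and $K=[\bar u-\eta,\bar u+\eta]$ such that $L<\hat L$ on $Q\times K$ and $L(\cdot,\cdot,0)<A$ on $Q$. For $|s-s_0|\le2\varepsilon$ put
$$\tilde\xi_s:=\max\big\{\xi_s,\ \xi_{s_0}+\bar u(s-s_0)+\eta(\varepsilon-|s-s_0|)\big\},$$
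and let $\tilde\xi=\xi$ elsewhere. For small $\varepsilon$ this is a path, and its modified part lies in $Q$.

If $F$ is regular, Lemma 3 and (6) give $\mathcal I(\tilde\xi)\ge\mathcal I(\xi)$ on that interval. For general $F$, apply this to its mollifications, which are regular and come from utilities. Their value functions converge locally uniformly. Hence the two strict inequalities on $Q$ persist, and their coefficients $A,B$ converge uniformly. The inequality for $\mathcal I$ passes to the limit.

Where $\tilde\xi\ne\xi$, the speed of $\tilde\xi$ lies in $K$, and there $\hat L=A+Bu$. Along $\xi$ we have $\hat L\le A+Bu$. Thus $\hat J(\tilde\xi)\ge\hat J(\xi)$, although $\int\tilde\xi>\int\xi$. This contradiction completes the proof. □

## 5 A Criterion for Nonexistence

From now on $m\ne0$ and at least one jump is *adverse*, meaning $my_j<0$ or, equivalently, $g_j'<0$. Number the jumps so that
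$$k:=g_1(1)=\min_jg_j(1)<0.$$
For a terminal function $F$ define
$$G(z,u):=\sum_j\lambda_jF(z+g_j(u)),\qquad h(z,u):=uF'(z)+G(z,u),$$
$$H(z):=\max_uh(z,u),\qquad D(z,u):=H(z)-h(z,u).$$
Thus $D(z,u)$ is the rate of loss from using $u$ in state $z$ just before the horizon.

**Definition 1.** *Let $0<a<b<1$ and $c:=k+g_1(b)$. Let $F$ be regular and $C^1$ except for a corner at $c$, with $mF'(z\pm)>0$ everywhere. We call $F$ a* trap *if*

*(i) the maximizers of $h(0,\cdot)$ are exactly $a$ and $1$, and $h_u(0,1)>0$;*

*(ii) $b$ is a sharp maximizer of $h(k,\cdot)$;*

*(iii) $1$ is a sharp maximizer of $h(c\pm,\cdot)$ and of $h(-ik,\cdot)$ for all integers $i\ge1$;*

*(iv) $\sum_j\lambda_jD(g_j(a),1)=\sum_j\lambda_jD(g_j(1),a)$;*

*(v) for some $P>0$ and all large $z$, $F$ is a positive multiple of $e^{mPz}$ plus a constant.*

The idea is as follows. Near the state $0$, only speeds close to $a$ or $1$ are worth using, and (iv) makes their order irrelevant to leading order. We add a small corner at $k$, which by (ii) travels through the value function at speed $b$. A fully invested agent wants a jump of type 1 to land on this corner. She must therefore also travel at speed $b$, which requires mixing the two speeds at every instant.

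**Theorem 3.** *If a trap exists, then the conclusions of Theorem 1b) hold for every $T,x_0>0$.*

*Proof.* Let $\chi_r(z):=|z|(1-|z|/r)_+^2$. This function is 1-Lipschitz, bounded by $r$, and $C^1$ except at $0$. Put
$$\tilde F(z):=F(z)-\varepsilon\chi_r(z)-\varepsilon\chi_r(z-k)\qquad\text{for }|z|\le2\ell|k|.$$
This defines $U$ on a wealth interval $[x_-,x_+]$. Extend it continuously by
$$U'(x):=U'(x_-)(2-x/x_-)\quad(x<x_-),\qquad U'(x):=U'(x_+)(x_+/x)^2\quad(x>x_+). \tag{9}$$

We choose first $\varepsilon$ small, then $r$ small, and then the integer $\ell$ large. The function $U$ is a bounded Lipschitz utility with three corners, and $\tilde F$ is regular with constants independent of $\ell$.

Below, $W,L,J$ refer to $\tilde F$, whereas $G,h,H,D$ refer to $F$. Constants in $O(\varepsilon)$ and $O(\varepsilon r)$ depend only on the market and the trap. The symbol $o(1)$ refers to convergence to the point under consideration, with $\tilde F$ fixed.

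*Step 1: States near $(T,\zeta)$ for $\zeta\in\{c,-k,\dots,-\ell k\}$.* The landing points $\zeta+g_j(1)$ differ from $c$. Let $(t,z,u)$ be near $(T,\zeta,1)$ and $p\in\partial W(t,z)$. By Lemma 1a), the slope of $u\mapsto up+L(t,z,u)$ is at least
$$\min h_u(\zeta\pm,1)-O(\varepsilon)-o(1)>0.$$
The remaining $u$ are strictly worse than $1$ by continuity, because the sharp maxima in (iii) survive perturbations with Lipschitz constant $O(\varepsilon)$. The added corners affect only finitely many of the points $-ik$, so $\varepsilon$ does not depend on $\ell$.

These states are therefore locked at $1$. By Lemma 1c), near $(T,c)$ we have
$$W(t,z)=F(z+T-t)+\int_t^TL(s,z+s-t,1)\,ds.$$
Consequently, for each $t$ and almost every $z$,
$$W_z(t,z)=F'(c\pm)+o(1)\qquad\text{if }\pm(z+T-t-c)>0. \tag{10}$$

*Step 2: States near $(T,k)$.* Define a smooth function $f$ by
$$z+g_1(f(t,z))=c-(T-t).$$
Then $f(T,k)=b$. Let $(t,z,u)$ be near $(T,k,b)$ and $p\in\partial W(t,z)$. By (10) and Lemma 1a), the slope of $u\mapsto up+L(t,z,u)$ is
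$$h_u(k,b\pm)+O(\varepsilon)+o(1)\qquad\text{if }\pm(u-f(t,z))>0.$$
Using (ii) as in Step 1, we see that $(t,z)$ is locked at $f(t,z)$.

Let $\Phi(t,z)$ be the value at $T$ of the solution of $\dot\xi=f(s,\xi)$ from $(t,z)$. Write $k+\gamma$ for the solution ending at $k$. Then $\gamma$ is smooth, with $\gamma(T)=0$ and $\dot\gamma(T)=b$.

By Lemma 1c), $W-\tilde F\circ\Phi$ is the integral of $L$ along this flow, so its Lipschitz constant in $z$ is $o(1)$. Since $\Phi_z=1+o(1)$, almost every $(t,z)$ near $(T,0)$ satisfies
$$W_z(t,z+k)=F'(k)-\varepsilon\operatorname{sgn}(z-\gamma(t))+o(1).$$
Lemma 1b) gives $W_t=-bW_z-G(k,b)+O(\varepsilon r)+o(1)$ at $(t,z+k)$. Hence
$$(\partial_t+a\partial_z)W(t,z+k)=aF'(k)-H(k)+\varepsilon(b-a)\operatorname{sgn}(z-\gamma(t))+O(\varepsilon r)+o(1). \tag{11}$$

Now let $\zeta$ be one of the points $g_j(a)$, or $g_j(1)$ with $j\ne1$. Near $\zeta$ we have $\tilde F=F\in C^1$. Lemma 1a) and b) give, almost everywhere near $(T,\zeta)$,
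$$(W_t,W_z)=(-H(\zeta),F'(\zeta))+O(\varepsilon r)+o(1). \tag{12}$$

*Step 3: States near $(T,0)$.* We have $uF'(0)+L(T,0,u)\le h(0,u)$, with equality at $a$ and $1$. Fix $K=[b-3\eta,b+3\eta]\subset(a,1)$. By (i), $L<\hat L$ on $Q\times K$ for a small rectangle $Q$ around $(T,0)$, and $B(T,0)=-F'(0)$.

Contact points occur both near $a$ and near $1$, and nowhere else. Near $1$ the function $L-Bu$ has slope $h_u(0,1)+O(\varepsilon)+o(1)>0$. Thus $A+B=L(\cdot,\cdot,1)$.

At a point of differentiability of $A$ and $B$, let $u_1=a+o(1)$ be a contact point. There $A+Bu_1$ touches $L(\cdot,\cdot,u_1)$ from above. By (12), the latter is an affine function plus a function with Lipschitz constant $O(\varepsilon r)+o(1)$. Since $\nabla B$ is bounded, it follows that
$$\nabla(A+Ba)=\sum_j\lambda_j\big(-H(g_j(a)),F'(g_j(a))\big)+O(\varepsilon r)+o(1).$$

Insert this, (11) and (12) into (5) with the speeds $a$ and $1$. The constant term is
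$$\sum_j\lambda_j(F'-H)(g_j(a))-\sum_j\lambda_j(aF'-H)(g_j(1)).$$
It vanishes by (iv), because $uF'-H=-D(\cdot,u)-G(\cdot,u)$ and $\sum_j\lambda_jG(g_j(a),1)=\sum_j\lambda_jG(g_j(1),a)$. We obtain
$$(1-a)\,\omega=-\lambda_1\varepsilon(b-a)\operatorname{sgn}(z-\gamma(t))+O(\varepsilon r)+o(1).$$
For small $r$ and small $Q$ there is therefore $\kappa_0>0$ with
$$\omega\operatorname{sgn}(z-\gamma(t))\le-\kappa_0\ \text{ a.e. on }Q,\qquad A+Bu-L\ge\kappa_0\ \text{ on }Q\times K. \tag{13}$$
The corner at $0$ ensures in addition that, for $(T,z)\in Q$,
$$\tilde F(0)-\tilde F(z)+\int_z^0B(T,\zeta)\,d\zeta=(\varepsilon+o(1))|z|\ge0. \tag{14}$$

*Step 4: The loss of an ordinary path.* Choose $t_0>T-1$ so close to $T$ that $|\dot\gamma-b|\le\eta$ on $[t_0,T]$ and all paths from
$$\mathcal S:=\{(t,z):t_0\le t<T,\ |z-\gamma(t)|\le\eta(T-t)/2\}$$
remain in $Q$. Let $\xi$ start at $(t,z)\in\mathcal S$, and put $t_1:=(t+T)/2$. Let $\tilde\xi_s$ be the point nearest to $\xi_s$ in the interval with endpoints $\gamma(s)\pm\eta(t_1-s)_+$.

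Then $\tilde\xi$ is a path from $(t,z)$ which lies between $\xi$ and $\gamma$, and it equals $\gamma$ on $[t_1,T]$. Almost everywhere, either its speed lies in $K$ or it agrees with $\xi$ in position and speed. From (6), (13) and (14),
$$W(t,z)-J(\xi)\ge\hat J(\tilde\xi)-J(\xi)\ge\kappa_0\int_{t_1}^T\big(|\xi_s-\gamma(s)|+1_K(\dot\xi_s)\big)\,ds>0. \tag{15}$$
The last inequality is strict because $\xi=\gamma$ would imply $\dot\xi\in K$.

If $\operatorname{Var}\dot\xi<\infty$, divide $[t_1,T]$ into $\lceil1+2\operatorname{Var}\dot\xi/\eta\rceil$ intervals of equal length $\Delta$. On at least half of them, the essential oscillation of $\dot\xi$ is at most $\eta$. On such an interval, either $\dot\xi\in K$ throughout, or $\dot\xi-\dot\gamma$ has constant sign and modulus at least $\eta$. Its contribution to the integral is then at least $\eta\Delta^2/4$. Hence, for some $\kappa_1>0$,
$$W(t,z)-J(\xi)\ge\frac{\kappa_1(T-t)^2}{1+\operatorname{Var}\dot\xi}. \tag{16}$$

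It remains to steer the investor from time $0$ into $\mathcal S$.

*Step 5: For large $\ell$, all states with $|z+\ell k|\le T+1$ are locked at $1$.* A positive affine change of the utility does not affect locking. By (v) we may thus assume that $\tilde F(z)=e^{mPz}$ on $[\ell|k|/2,2\ell|k|]$.

Let $R$ be the increment of the state over $[t,T]$ under a strategy, and let $z+\ell k$ range over a fixed bounded interval. Consider
$$z\mapsto e^{-mPz}\,\mathbb E\big[\tilde F(z+R)-e^{mP(z+R)}\big].$$
Only outcomes with at least $\text{const}\cdot\ell$ jumps contribute, and all factors and their derivatives grow at most exponentially in $\ell+N_T$. Poisson tails decay faster than exponentially. Hence this function and its Lipschitz constant tend to zero as $\ell\to\infty$, uniformly in $t$ and the strategy.

Taking suprema gives $W=e^{mPz}(\alpha(t)+e_\ell(t,z))$. Here $\alpha\ge1$ is continuous and independent of $\ell$, and $e_\ell$ tends to zero together with its Lipschitz constant in $z$. For $p\in\partial W(t,z)$, the function $u\mapsto e^{-mPz}(up+L(t,z,u))$ therefore differs from
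$$\alpha(t)\Big[mPu+\sum_j\lambda_j(1+uy_j)^P\Big]$$
by a function with arbitrarily small Lipschitz constant. By (iii) and (v), $1$ is a sharp maximizer of the bracket. This proves the claim.

*Step 6: Propagation to time $0$.* Call a set of states *costly* if there is $\kappa>0$ such that, from each of its states, every strategy satisfies
$$V-V_\pi>0\qquad\text{and}\qquad V-V_\pi\ge\frac{\kappa}{1+\mathbb E\operatorname{Var}\pi}.$$
By conditioning and Jensen's inequality, it suffices to check strategies without randomization. Their first path is deterministic and is followed until $T$ with probability at least $e^{-\lambda T}$. By (3), (15) and (16), compact subsets of $\mathcal S$ are costly.

Fix $t^*<T$ close to $T$ and define the lines
$$\zeta_i(s):=\gamma(t^*)+s-t^*-ik.$$
Choose disjoint nondegenerate compact intervals $I_{\ell-1}<\dots<I_0$ close to $t^*$, such that $(s,\zeta_0(s))$ is interior to $\mathcal S$ for $s\in I_0$. Put $I_\ell:=\{0\}$. By Steps 1 and 5, for $1\le i\le\ell$ and $s\in I_i$, the only optimal path from $(s,\zeta_i(s))$ is $\zeta_i$.

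We show by induction that, for suitable $\delta_i>0$, the sets
$$\mathcal S_i:=\{(s,z):s\in I_i,\ |z-\zeta_i(s)|\le\delta_i\}$$
are costly. This holds for $i=0$. Suppose it holds for $i-1$, with constant $\kappa$.

By compactness and the upper semicontinuity of $\hat J$, the paths from $\mathcal S_i$ with $W-J\le\delta_i$ approach $\zeta_i$ uniformly as $\delta_i\to0$. In particular $\int(1-\dot\xi)\to0$. For small $\delta_i$, each such path satisfies
$$|\xi_s+g_1(\dot\xi_s)-\zeta_{i-1}(s)|\le\delta_{i-1}$$
on at least half of $I_{i-1}$.

A strategy from $\mathcal S_i$ therefore either loses at least $e^{-\lambda T}\delta_i$ in the first term of (3), or jumps into $\mathcal S_{i-1}$ with probability at least $\varpi:=\lambda_1e^{-\lambda T}|I_{i-1}|/2$. In the second case, condition on the first jump and apply Jensen's inequality. The loss is positive and at least $\kappa\varpi^2/(1+\mathbb E\operatorname{Var}\pi)$. This completes the induction.

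The set $\mathcal S_\ell$ is an interval of states at time $0$. Rescaling the argument of $U$ turns it into a neighbourhood of $x_0$. This proves nonattainment and the lower bound in (1). Lemma 2 gives the upper bound. □

## 6 Application to the Remaining Markets

If (E) fails, there is an adverse jump, and either $n\ge2$, or $n=1$ and $\theta<0$. We construct a trap in both cases.

Since $m>0$ or some $y_j>0$, all large $P>1$ satisfy
$$mP+\sum_j\lambda_j\big((1+y_j)^P-1\big)>0. \tag{17}$$
For the utility $x^P$, the function $h(z,\cdot)$ is then convex with $h(z,1)>h(z,0)$. So $1$ is a sharp maximizer at every $z$.

### 6.1 Several Jump Sizes

**Lemma 4.** *There is a regular $F_0$ with locally Lipschitz derivative which satisfies $mF_0'>0$ and (v), and whose function $h=h^0$ has the following properties.*

*a) For some $\sigma>0$, $h^0(\zeta,u)\le h^0(\zeta,1)-\sigma(1-u)^2$ at $\zeta=0,g_1(1),\dots,g_n(1)$.*

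*b) $h^0_u(0,1)=h^0_u(k,1)=0$.*

*c) $1$ is a sharp maximizer at $2k$ and at all $-ik$, $i\ge1$.*

*If $\theta>0$, the corresponding utility can be chosen strictly concave.*

*Proof.* Let $\psi(\beta,u):=m+\sum_j\lambda_jy_j(1+uy_j)^{\beta-1}$. The function $\psi(\cdot,1)$ is strictly increasing, and it changes sign because there is an adverse jump. Let $\beta$ be its zero. Then $\beta<1$ if and only if $\theta>0$.

Let $P>\max(\beta,0)$ and $\bar g:=\max\{0,g_1(1),\dots,g_n(1)\}$. Let $\Pi$ be the projection onto $[z_-,z_+]:=[5k/2,\ \bar g-k/2]$. Define
$$w(z):=e^{m(P-\beta)(z-\Pi z)},\qquad \bar p(z):=me^{m\beta z}w(z).$$
If $F'=\bar p$, then
$$e^{-m\beta z}h_u(z,u)=w(z)\psi(\beta,u)+\sum_j\lambda_j(1+uy_j)^{\beta-1}y_j\big(w(z+g_j(u))-w(z)\big). \tag{18}$$
Every summand is nonnegative, because $w$ is a nondecreasing function of wealth. At $u=1$, the expression vanishes exactly when $z$ and all its landing points lie in $[z_-,z_+]$. It is thus zero at $0$ and $k$, and positive at $2k$ and all $-ik$.

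If $\theta>0$, choose $P<1$ and $F_0'=\bar p$. The utility is strictly concave. Since $\psi_u(\beta,u)<0$ on $[0,1]$, all claims follow from (18).

If $\theta\le0$, choose $P>\beta$ with (17). Let $\underline p(z):=me^{mPz-m(P-\beta)z_+}$, which is the slope belonging to a multiple of $x^P$. We have $\underline p=\bar p$ for $z\ge z_+$ and $\underline p<\bar p$ for $z<z_+$.

Consider the points listed in a) and c), together with their landing points under $u=1$. Only finitely many of them lie below $z_+$. At each such point $z$, add to $\underline p$ a tent with peak $\bar p(z)-\underline p(z)$ at $z$ and support $[z-r,z+r^2]$. Call the result $F_0'$. For small $r$ we have $mF_0'>0$, and $h^0_u(\zeta,1)$ is given by (18) at every listed point $\zeta$.

Only finitely many listed points are affected by the tents. Fix one, $\zeta$, and a small $\eta>0$ independent of $r$. Tents at $\zeta$ and at nonadverse landing points can only increase $h^0_u(\zeta,\cdot)$.

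As $u$ decreases from $1$, the adverse landing points move down the steep sides of their tents, if they have any. Until the last one has left its tent, $h^0_u(\zeta,u)$ increases at rate at least $\text{const}\cdot r^{-2}-O(r^{-1})$. Afterwards, down to $u=1-\eta$, it is at least its positive value for $\underline p$. For $u\le1-\eta$, the difference $h^0(\zeta,1)-h^0(\zeta,u)$ is at least its value for $\underline p$ minus $O(r)$. For small $r$ these estimates give a) and c). □

**Theorem 4.** *Let $n\ge2$ and suppose there is an adverse jump. Then there are traps $F$ with $\sup|F'/F_0'-1|$ arbitrarily small and $F-F_0$ compactly supported.*

*Proof.* To *add $\varphi$ along $(\zeta,j)$* means to add the function which equals $\varphi(u)/\lambda_j$ at $\zeta+g_j(u)$ and vanishes elsewhere. Here $u$ may slightly exceed $1$. This adds $\varphi$ to the $j$-th term of $G(\zeta,\cdot)$.

Choose first $s_0>0$ small and then $\delta>0$ small. Put $a:=1-3\delta$, and choose $b\in(1-2\delta,1-\delta)$ with
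$$k+g_j(b)\notin\{g_1(a),g_2(a)\}\quad\text{for all }j. \tag{19}$$
We modify $F_0$ three times.

a) *The tie at $0$.* Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-4,1)$ and equal to $1$ on $[-3,0]$. With $v:=(u-1)/\delta$, add along $(0,1)$ the function
$$\varphi_1(u):=\chi(v)\big[h^0(0,1)-h^0(0,u)+\delta^2v(v+3)^2\big].$$
No other jump from $0$ reaches the modified region. Hence
$$h(0,u)-h(0,1)=(1-\chi(v))\big(h^0(0,u)-h^0(0,1)\big)+\delta^2\chi(v)v(v+3)^2,$$
which gives (i).

By Lemma 4b), $\varphi_1'=O(\delta)$. For $z$ within $O(\delta)$ of some $g_j(1)$, Lemma 4a) therefore gives
$$h(z,u)-h(z,1)\le-\sigma(1-u)^2+O(\delta)(1-u)\le O(\delta^2). \tag{20}$$
Also $h_u(k,u)=O(\delta)$ on $[a,1]$. Together these estimates yield
$$h(k,u)-h(k,b)\le O(\delta)\min(|u-b|,\delta),\qquad 0\le u\le1.$$

b) *The corner at $c$.* Add $\varphi_2(u):=s_0\delta(1-|u-b|/\delta)_+^2$ along $(k,1)$. The modified region lies in $(2k,k+g_1(a))$. It cannot be reached from $0$, from any $g_j(a)$, or from $k$ by another jump type. We have $\varphi_2(b)-\varphi_2(u)\ge s_0\min(|u-b|,\delta)$, so now
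$$h(k,u)\le h(k,b)-\tfrac{s_0}{2}\min(|u-b|,\delta).$$
This proves (ii) and gives $D(k,a)\ge s_0\delta/2$. By (20), $D(g_j(a),1)=O(\delta^2)$. At this stage the left side of (iv) is smaller than the right side.

c) *The balance.* Let $\varphi_3$ be smooth, supported in a very short interval around $a$, with $|\varphi_3'|\le\varphi_3'(a)=1$. For $s\in[0,s_0]$, add $s\varphi_3$ along $(0,1)$ and $-s\varphi_3$ along $(0,2)$. This is where the second jump size is needed.

Near $a$ the two changes of $h(0,\cdot)$ cancel, and near $1$ there is no change. By (19), $h(k,\cdot)$ is unchanged near $b$. Elsewhere both functions change arbitrarily little if the support is short enough. So (i) and (ii) hold for all $s$.

Take $s=s_0$ and let $\delta\to0$. Then $F\to F_0$ uniformly and $F'(g_j(1))\to F_0'(g_j(1))$. By Lemma 4a), the right side of (iv) tends to zero. On the other hand,
$$h(g_1(a),u)-h(g_1(a),1)\to h^0(k,u)-h^0(k,1)+\frac{s_0(1-u)}{\lambda_1|g_1'(1)|}.$$
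By Lemma 4b), this limit is positive for $u$ slightly below $1$. So the left side of (iv) stays bounded away from zero. For fixed small $\delta$ both sides are continuous in $s$, and (iv) holds for some $s\in(0,s_0)$.

Finally, $F-F_0$ is supported in a fixed compact set and has Lipschitz constant $O(s_0)$, while $c=2k+O(\delta)$. Lemma 4c) gives (iii) for small $s_0$. The sign of $F'$ and property (v) are preserved. □

### 6.2 One Jump Size and a Negative Risk Premium

**Theorem 5.** *If $n=1$, $my<0$ and $\theta<0$, then a trap exists.*

*Proof.* We work with wealth. Put $r:=-m/(\lambda y)>0$, so that $\theta=\lambda y(1-r)$. At wealth $x$, up to a term independent of $u$,
$$h=\lambda\big[U(w)-rU'(x)w\big],\qquad w=x(1+uy). \tag{21}$$

For small $\delta>0$ let $a:=1-2\delta$, $b:=1-\delta$ and $p:=1+\delta^2y$. Define
$$x_a:=1+ay,\qquad x_k:=1+y,\qquad \bar x:=x_kx_a,\qquad x_c:=x_k(1+by).$$
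In the direction of $y$, the points occur in the order $1,x_a,x_k,\bar x,x_c,x_k^2$. Write $\langle x,x'\rangle$ for the closed interval between two points. Since $\theta<0$,
$$d:=(1-r)(x_a-x_k)+r(1-p)(\bar x-x_k)=-2\delta\theta/\lambda+O(\delta^2)>0.$$

Choose $U$ with positive derivative, $C^1$ except at $x_c$, as follows.

1. On $\langle1,x_k\rangle$, let $U(w)\le w$, with equality exactly at $x_a$ and $x_k$. Let $U'(1)=1/r$ and $U'(x_k)=p$.
2. On $\langle x_k,x_k^2\rangle$, let $U(w)-rpw$ have a sharp maximum at $x_c$, exceeding its value at $x_k$ by $d$. Let $U'=r+O(\delta)$ on $\langle\bar x,x_k^2\rangle$.
3. Beyond $x_k^2$, let $U'$ move monotonically, within distance $\delta$, to the constant $r^2(1+y)$.
4. On the other side of $1$, let $U'(x)=x^{P-1}/r$, with $P$ as in (17).

The first requirement is consistent at $x_k$ because $y(p-1)>0$. The second is met by adding a tent with slopes $\pm d/|x_c-x_k|$ to a line of slope $rp$. The derivative at $1$ in the first case, and at $x_k$ in the second, can be adjusted on a short interval because the required inequality is strict there.

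By (21), conditions (i), (ii) and (v) hold, as does (iii) at the points $-ik$. At $x_c$ we have
$$h_u=\lambda x_cy\big(U'(w)-rU'(x_c\pm)\big)=\lambda x_cr^2y^2+O(\delta),$$
except for $u=O(\delta)$, where $h_u$ is bounded. This completes (iii).

For (iv), the definition of $d$ gives
$$\lambda^{-1}D(k,a)+U(\bar x)=\max_{w\in\langle x_k,x_k^2\rangle}\big[U(w)+rp(\bar x-w)\big]=x_a+r(\bar x-x_a)=:\Sigma.$$
Since $U'(x_a)=1$,
$$\lambda^{-1}D(g(a),1)+U(\bar x)=\max_{w\in\langle x_a,\bar x\rangle}\big[U(w)+r(\bar x-w)\big].$$
The last bracket equals $\Sigma$ at $x_a$. It is at most $\Sigma$ on $\langle x_a,x_k\rangle$, because $U(w)\le w$ and $y(1-r)<0$. On $\langle x_k,\bar x\rangle$ it is at most the previous bracket, because $(p-1)(\bar x-w)\ge0$. Hence the two maxima agree. □

*Proof of Theorem 1.* Part a) is Theorem 2, and part b) follows from Theorems 3, 4 and 5. In the situation of c) we have $n\ge2$, and Lemma 4 provides a strictly concave utility. Give it the tails (9) and the same rescaling as $U$, and call the result $U_0$. It is still strictly concave. The remaining modifications, made in Theorems 4 and 3, change marginal utility by a relative amount $O(s_0+\varepsilon)$, which is at most $\varepsilon_0$ for small $s_0$ and $\varepsilon$. □
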